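# A Simpler Convergence Proof for Accelerated Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Lan's accelerated stochastic approximation (AC-SA) method attains the optimal rate for convex problems with a smooth part, a nonsmooth part and noisy subgradients. We give a short, self-contained proof of his main theorem, in expectation and in probability, for the same algorithm, stepsizes and non-Euclidean geometry. Earlier proofs control a linear and a quadratic function of the noise. We keep the noise in one term and bound its moment generating function using $u\le e^{u-1}$. No concentration theorem, tail estimate for squared errors, union bound or auxiliary weights are needed. The conclusion is also stronger: the tail $e^{-\Lambda^2/3}+e^{-\Lambda}$ becomes $e^{-\Lambda^2/2}$, at a smaller threshold.

**Keywords:** stochastic approximation, convex optimization, acceleration, large deviation

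**AMS subject classification:** 62L20, 90C25, 90C15, 60E15

## 1 Introduction

We study the stochastic composite optimization problem
$$\Psi^*:=\min_{x\in X}\{\Psi(x):=f(x)+h(x)\}.\tag{1}$$
Here $X\subset\mathbb R^n$ is convex and compact and, to avoid trivialities, has more than one point. The functions $f$ and $h$ are convex. For some norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, they satisfy
$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|,\qquad |h(x)-h(y)|\le\mathcal M\|x-y\|,\qquad x,y\in X.\tag{2}$$
The $t$-th oracle call, at a point $x$, returns $G(x,\xi_t)$, where $G$ is Borel and $\xi_1,\xi_2,\dots$ are i.i.d. The first assumption below is always in force. The second, in which $\sigma>0$, is used only for large deviations.

**A1:** For all $x\in X$, $\ g(x):=\mathbb E[G(x,\xi_t)]\in\partial\Psi(x)$ and $\mathbb E\|G(x,\xi_t)-g(x)\|_*^2\le\sigma^2$.

**A2:** For all $x\in X$, $\ \mathbb E\exp\{\|G(x,\xi_t)-g(x)\|_*^2/\sigma^2\}\le e$.

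Problem (1) includes nonsmooth [13], smooth [14] and stochastic [12] convex minimization. Lan [8] showed that AC-SA is optimal for all three at once. On the unit Euclidean ball, its expected error after $N$ steps is $\mathcal O(L/N^2+(\mathcal M+\sigma)/\sqrt N)$. His main result, [8, Theorem 2], consists of an expectation bound under A1 and a large-deviation bound under A1 and A2. Three lines of analysis are relevant to it.

*Approach I: two tail bounds.* Let $\delta_\tau$ be the oracle error, $\gamma_\tau$ the stepsize, $x_\tau$ the prox-center and $\bar x$ a solution. The proof in [8] bounds the optimality gap in terms of
$$\sum_\tau\gamma_\tau\langle\delta_\tau,\bar x-x_\tau\rangle\qquad\text{and}\qquad\sum_\tau\gamma_\tau^2\|\delta_\tau\|_*^2.\tag{3}$$
The first sum is handled by a martingale inequality from [9], whose proof treats small and large arguments of the moment generating function separately. The second needs its own estimate, and a union bound joins the two. Eldowa and Paudice [5] also work with two such sums, for mirror descent under more general noise.

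*Approach II: a weighted exponential process.* Ene and Nguyen [6] and Liu et al. [11] start from Lan's one-step inequality and use a single moment generating function. The argument in [11] needs a joint estimate for $\langle a,\delta\rangle+b^2\|\delta\|_*^2$, valid for a restricted range of $b$, and weights constructed by a backward recursion. It has $3\sigma^2$ in place of $\sigma^2$. In return it covers unbounded domains, which neither [8] nor this paper does.

*Approach III: online-to-batch conversion.* Cutkosky [4] and Joulani et al. [7] obtain accelerated rates from regret bounds. These modular arguments concern other algorithms, so they do not prove Lan's theorem as stated.

Our proof makes two simplifications. Firstly, the sums (3) arise from splitting the one term $\gamma_\tau\langle\delta_\tau,\bar x-x_{\tau+1}\rangle$. Since $X$ is bounded, this term is at most linear in $\|\delta_\tau\|_*$, and A2 controls it directly. We therefore split only to estimate a mean, and the fluctuations of the second sum never enter. Secondly, a first-order differential inequality gives the required exponential estimate for all positive arguments at once, with no centering and no case distinction. The entire large-deviation analysis then consists of this estimate and one use of Markov's inequality.

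These steps should be distinguished from what is borrowed. The deterministic calculation is a condensed form of the standard one [1, 8, 16], so the main saving is in the probabilistic part. Bounding a prox-step error both quadratically and through the diameter is familiar in online learning, for example from Orabona and Pál [15]. Differential inequalities for moment generating functions appear in Herbst's argument and in [2]. The centered case of Lemma 3 below follows from a theorem of Leskelä and Zhukov [10], proved by a much longer reduction to two-point distributions. We have not seen our proof of that lemma, or this treatment of the noise in AC-SA, elsewhere. No result of the cited papers is assumed.

Section 2 states the algorithm and the results, Section 3 proves the main theorem, and Section 4 concludes.

### 1.1 Notation and terminology

- Subdifferentials follow the convention of [8]. At a relative interior point of $X$, $\partial\Psi(x)$ consists of the subgradients that lie in the linear span of $X-X$. At any other point of $X$, it consists of the limits of such subgradients along relative interior points tending to $x$.
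- $\mathbb E_\tau$ denotes expectation conditional on $\xi_1,\dots,\xi_{\tau-1}$.
- $\bar x$ is a fixed optimal solution of (1).

## 2 Accelerated stochastic approximation

### 2.1 Preliminaries: the prox-mapping

Let $\omega:X\to\mathbb R$ be continuous and convex. Let $X^o$ be the set of points that minimize $\langle p,\cdot\rangle+\omega$ over $X$ for some $p$. This set contains the relative interior of $X$. As in [8], we assume that $X^o$ is convex and that, on $X^o$, $\omega$ is continuously differentiable and strongly convex with modulus $\alpha>0$ for $\|\cdot\|$. For $x\in X^o$ and $z\in X$, put
$$V(x,z):=\omega(z)-\omega(x)-\langle\nabla\omega(x),z-x\rangle\ \ge\ \tfrac\alpha2\|z-x\|^2,$$
$$P_x(y):=\arg\min_{z\in X}\{\langle y,z-x\rangle+V(x,z)\}\in X^o.$$
Also put
$$x_1:=\arg\min_X\omega,\qquad D:=(\max_X\omega-\min_X\omega)^{1/2},\qquad\Omega:=\sqrt{2/\alpha}\,D.$$

If $u$ minimizes $\langle p,\cdot\rangle+\omega$ over $X$, then $\langle p+\nabla\omega(u),z-u\rangle\ge0$ for $z\in X^o$, and by continuity for all $z\in X$. For $u=P_x(y)$ this reads
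$$\langle y,u-z\rangle\le\langle\nabla\omega(u)-\nabla\omega(x),z-u\rangle=V(x,z)-V(u,z)-V(x,u).\tag{4}$$
The equality is the three-point identity [3], which follows by expanding $V$. For $u=x_1$ and $p=0$, the same optimality condition gives $\frac\alpha2\|z-x_1\|^2\le V(x_1,z)\le\omega(z)-\omega(x_1)$. Hence
$$V(x_1,z)\le D^2\quad\text{and}\quad\|z-z'\|\le2\Omega,\qquad z,z'\in X.\tag{5}$$

### 2.2 The algorithm and its convergence properties

**The AC-SA algorithm [8]:** Start from $x_1^{ag}=x_1$. For $t=1,2,\dots$, compute
$$\begin{aligned}
x_t^{md}&=\beta_t^{-1}x_t+(1-\beta_t^{-1})x_t^{ag},\\
x_{t+1}&=P_{x_t}\big(\gamma_tG(x_t^{md},\xi_t)\big),\\
x_{t+1}^{ag}&=\beta_t^{-1}x_{t+1}+(1-\beta_t^{-1})x_t^{ag}.
\end{aligned}$$

We abbreviate
$$B_t:=(\beta_{t+1}-1)\gamma_{t+1},\qquad S_t:=\sum_{\tau=1}^t\gamma_\tau^2.$$

**Theorem 1** *Let $\beta_1=1$, and suppose that the stepsizes $\beta_t\ge1$ and $\gamma_t>0$ satisfy*
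$$0<B_t\le\beta_t\gamma_t\quad\text{and}\quad2L\gamma_t\le\alpha\beta_t,\qquad t\ge1.\tag{6}$$
*Then the following hold for every $t\ge1$.*

*a) Under A1,*
$$\mathbb E[\Psi(x_{t+1}^{ag})-\Psi^*]\le K_0(t):=\frac1{B_t}\Big[D^2+\frac2\alpha(4\mathcal M^2+\sigma^2)S_t\Big].\tag{7}$$

*b) Under A1 and A2, for every $\Lambda>0$,*
$$\operatorname{Prob}\{\Psi(x_{t+1}^{ag})-\Psi^*>K_0(t)+\Lambda K_1(t)\}\le e^{-\Lambda^2/2},\qquad K_1(t):=\frac{2\Omega\sigma\sqrt{S_t}}{B_t}.\tag{8}$$

*Remark 1* The hypotheses and part a) are exactly those of [8, Theorem 2]. Part b) of that theorem asserts
$$\operatorname{Prob}\Big\{\Psi(x_{t+1}^{ag})-\Psi^*>K_0(t)+\Lambda\Big(K_1(t)+\frac{2\sigma^2S_t}{\alpha B_t}\Big)\Big\}\le e^{-\Lambda^2/3}+e^{-\Lambda}.$$
This follows from (8), which has both a smaller threshold and a smaller right-hand side. ∎

Lan's stepsizes give the optimal rate, by the same substitution as in [8, Corollary 1].

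**Corollary 1** *Fix $N\ge1$, put $Q:=\sqrt{4\mathcal M^2+\sigma^2}$, and suppose $L+Q>0$. Let $\beta_t=(t+1)/2$ and $\gamma_t=\beta_t\gamma$, where*
$$\gamma:=\min\Big\{\frac\alpha{2L},\ \frac{\sqrt{6\alpha}\,D}{(N+2)^{3/2}Q}\Big\}$$
*and a fraction with zero denominator is read as $+\infty$. Then Theorem 1 applies, with*
$$K_0(N)\le\frac{4L\Omega^2}{N(N+2)}+\frac{4\Omega Q}{\sqrt N},\qquad K_1(N)\le\frac{4\Omega\sigma}{\sqrt N}.$$

*Proof.* We have $B_t=\gamma t(t+2)/4\le\gamma(t+1)^2/4=\beta_t\gamma_t$ and $2L\gamma\le\alpha$, so (6) holds. Since $S_N\le\gamma^2(N+2)^3/12$,
$$K_0(N)\le\frac{4D^2}{\gamma N(N+2)}+\frac{2\gamma Q^2(N+2)^2}{3\alpha N}\le\frac{4L\Omega^2}{N(N+2)}+\frac{4\Omega Q\sqrt{N+2}}{\sqrt3\,N},$$
and $K_1(N)\le4\Omega\sigma\sqrt{N+2}/(\sqrt3\,N)$. Now use $N+2\le3N$. ∎

Thus confidence $1-\eta$ adds at most $4\Omega\sigma\sqrt{2\log(1/\eta)/N}$ to the expectation bound, with stepsizes that do not depend on $\eta$. The corresponding term in [8] grows like $\log(1/\eta)$.

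## 3 Convergence analysis

### 3.1 A bound along each sample path

We first prove the usual bound on the linearization error of $\Psi$.

**Lemma 1** *For $x,y\in X$ and $g\in\partial\Psi(x)$,*
$$0\le\Psi(y)-\Psi(x)-\langle g,y-x\rangle\le\tfrac L2\|y-x\|^2+2\mathcal M\|y-x\|.$$

*Proof.* Both inequalities survive limits in $(x,g)$, so we may take $x$ in the relative interior of $X$. The left one is then the subgradient inequality. Put $d=y-x$. Integrating $\nabla f$ along the segment and using (2) gives
$$\Psi(x+d)-\Psi(x)\le\langle\nabla f(x),d\rangle+\tfrac L2\|d\|^2+\mathcal M\|d\|.$$
For small $s>0$ this also holds with $-sd$ in place of $d$, and its left side is then at least $-s\langle g,d\rangle$. Dividing by $s$ and letting $s\downarrow0$ yields $\langle\nabla f(x),d\rangle\le\langle g,d\rangle+\mathcal M\|d\|$. Substitute this into the display. ∎

Let $\delta_\tau:=G(x_\tau^{md},\xi_\tau)-g(x_\tau^{md})$. We record the whole effect of this error in the single number
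$$Y_\tau:=\max_{z\in X}\Big\{\gamma_\tau\langle\delta_\tau,\bar x-z\rangle-\frac\alpha8\|z-x_\tau\|^2\Big\}.\tag{9}$$
It is a continuous function of $(x_\tau,\delta_\tau)$, and hence a random variable. We will twice use the inequality
$$br-\frac\alpha8r^2\le\frac{2b^2}\alpha,\qquad b,r\in\mathbb R.\tag{10}$$

**Lemma 2** *With stepsizes as in Theorem 1, every sample path satisfies*
$$B_t[\Psi(x_{t+1}^{ag})-\Psi^*]\le D^2+\frac{8\mathcal M^2}\alpha S_t+\sum_{\tau=1}^tY_\tau.$$

*Proof.* Write $\varepsilon_\tau:=\Psi(x_\tau^{ag})-\Psi^*\ge0$ and $V_\tau:=V(x_\tau,\bar x)$. Fix $\tau$ and put
$$g:=g(x_\tau^{md}),\qquad r:=\|x_{\tau+1}-x_\tau\|,\qquad\ell(z):=\Psi(x_\tau^{md})+\langle g,z-x_\tau^{md}\rangle.$$
The function $\ell$ is affine, $\ell\le\Psi$ on $X$, and $\|x_{\tau+1}^{ag}-x_\tau^{md}\|=r/\beta_\tau$. By Lemma 1,
$$\begin{aligned}
\beta_\tau\Psi(x_{\tau+1}^{ag})&\le(\beta_\tau-1)\ell(x_\tau^{ag})+\ell(x_{\tau+1})+\frac{Lr^2}{2\beta_\tau}+2\mathcal Mr\\
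&\le(\beta_\tau-1)\Psi(x_\tau^{ag})+\Psi^*+\langle g,x_{\tau+1}-\bar x\rangle+\frac{Lr^2}{2\beta_\tau}+2\mathcal Mr.
\end{aligned}$$
By (4),
$$\gamma_\tau\langle g+\delta_\tau,x_{\tau+1}-\bar x\rangle\le V_\tau-V_{\tau+1}-\frac\alpha2r^2.$$
Multiply the first estimate by $\gamma_\tau$, add the second, and use $L\gamma_\tau/(2\beta_\tau)\le\alpha/4$. Together with (9) and (10), this gives
$$\begin{aligned}
&\beta_\tau\gamma_\tau\varepsilon_{\tau+1}-B_{\tau-1}\varepsilon_\tau+V_{\tau+1}-V_\tau\\
&\quad\le\Big[\gamma_\tau\langle\delta_\tau,\bar x-x_{\tau+1}\rangle-\frac\alpha8r^2\Big]+\Big[2\mathcal M\gamma_\tau r-\frac\alpha8r^2\Big]\le Y_\tau+\frac{8\mathcal M^2\gamma_\tau^2}\alpha.
\end{aligned}\tag{11}$$
By (6), we may replace $\beta_\tau\gamma_\tau$ on the left by $B_\tau$. The sum over $\tau\le t$ then telescopes, and the claim follows from $B_0=0$, $V_1\le D^2$ and $V_{t+1}\ge0$. ∎

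### 3.2 Expectation and large deviations

The next lemma is the only exponential estimate we need.

**Lemma 3** *Let $m\ge0$ and $s>0$. If $\mathbb E[Y]\le m$ and $\mathbb E[e^{Y^2/s^2}]\le e$, then*
$$\mathbb E[e^{\lambda Y}]\le e^{m\lambda+s^2\lambda^2/2}\qquad\text{for all }\lambda\ge0.$$

*Proof.* By scaling, take $s=1$. The function $\varphi(\lambda):=\mathbb E[e^{\lambda Y}]$ is finite on $\mathbb R$, because $\lambda Y\le Y^2+\lambda^2/4$. It may therefore be differentiated under the expectation. The inequality $u\le e^{u-1}$, with $u=Y^2-\lambda Y$, gives
$$\varphi''(\lambda)-\lambda\varphi'(\lambda)=\mathbb E\big[(Y^2-\lambda Y)e^{\lambda Y}\big]\le\mathbb E\big[e^{Y^2-1}\big]\le1.$$
Hence $(e^{-\lambda^2/2}\varphi'(\lambda))'\le1$. Since $\varphi'(0)\le m$, for $\lambda\ge0$ we obtain
$$\varphi'(\lambda)\le(m+\lambda)e^{\lambda^2/2}\le(m+\lambda)e^{m\lambda+\lambda^2/2}=\big(e^{m\lambda+\lambda^2/2}\big)'.$$
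Integrate from $0$, where $\varphi(0)=1$. ∎

**Proof of Theorem 1:** Put $m_\tau:=2\sigma^2\gamma_\tau^2/\alpha$. Lemma 2 says that
$$\Psi(x_{t+1}^{ag})-\Psi^*\le K_0(t)+\frac{Z_t}{B_t},\qquad Z_t:=\sum_{\tau=1}^t(Y_\tau-m_\tau).\tag{12}$$
Definition (9) gives two bounds:
$$|Y_\tau|\le2\Omega\gamma_\tau\|\delta_\tau\|_*,\qquad Y_\tau\le\gamma_\tau\langle\delta_\tau,\bar x-x_\tau\rangle+\frac2\alpha\gamma_\tau^2\|\delta_\tau\|_*^2.\tag{13}$$
For the first, bound the maximum from above by dropping the square and from below by taking $z=x_\tau$, and use (5). For the second, write $\bar x-z=(\bar x-x_\tau)+(x_\tau-z)$ and use (10) with $b=\gamma_\tau\|\delta_\tau\|_*$.

The points $x_\tau$ and $x_\tau^{md}$ are determined by $\xi_1,\dots,\xi_{\tau-1}$, which are independent of $\xi_\tau$. The oracle assumptions therefore apply to $\delta_\tau$ under $\mathbb E_\tau$.

a) By A1 and (13), $Y_\tau$ is integrable and $\mathbb E_\tau[Y_\tau]\le m_\tau$. Thus $\mathbb E[Z_t]\le0$, and (12) gives (7).

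b) By A2 and the first bound in (13), $\mathbb E_\tau[e^{Y_\tau^2/s_\tau^2}]\le e$ with $s_\tau:=2\Omega\sigma\gamma_\tau$. Apply Lemma 3 to the conditional law of $Y_\tau$, successively for $\tau=t,\dots,1$. For $\lambda\ge0$ this gives
$$\mathbb E[e^{\lambda Z_t}]\le e^{\lambda^2s^2/2},\qquad s:=\Big(\sum_{\tau=1}^ts_\tau^2\Big)^{1/2}=B_tK_1(t).$$
Markov's inequality with $\lambda=\Lambda/s$ yields $\operatorname{Prob}\{Z_t>\Lambda s\}\le e^{-\Lambda^2/2}$, and (12) gives (8). ∎

## 4 Concluding remarks

Both parts of Lan's theorem follow from the one scalar sequence (9). Strong convexity of $\omega$ bounds its conditional means, and the diameter of $X$ bounds its size.

The argument also covers Lan's modified mirror-descent method. Take $\beta_\tau\equiv1$ and $0<\gamma_\tau\le\alpha/(2L)$. Inequality (11) did not use the first condition in (6), so it still holds, now with $B_{\tau-1}=0$ and $x_{\tau+1}^{ag}=x_{\tau+1}$. Summing it and using convexity gives Lemma 2 for the $\gamma_\tau$-weighted average of the points $x_{\tau+1}$, with $\sum_{\tau\le t}\gamma_\tau$ in place of $B_t$. Subsection 3.2 then proves [8, Theorem 1], again with the tail $e^{-\Lambda^2/2}$.

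## References

1. A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16:697–725, 2006.
2. S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321, 2007.
3. G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3:538–543, 1993.
4. A. Cutkosky. Anytime online-to-batch conversions, optimism, and acceleration. arXiv:1903.00974, 2019.
5. K. Eldowa and A. Paudice. General tail bounds for non-smooth stochastic mirror descent. arXiv:2312.07142, 2023.
6. A. Ene and H. L. Nguyen. High probability convergence for accelerated stochastic mirror descent. arXiv:2210.00679, 2022.
7. P. Joulani, A. Raj, A. György, and C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. *International Conference on Machine Learning*, 2020.
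8. G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133:365–397, 2012.
9. G. Lan, A. Nemirovski, and A. Shapiro. Validation analysis of mirror descent stochastic approximation method. *Mathematical Programming*, 134:425–458, 2012.
10. L. Leskelä and M. Zhukov. Sharp constants relating the sub-Gaussian norm and the sub-Gaussian parameter. arXiv:2507.05928, 2025.
11. Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen. High probability convergence of stochastic gradient methods. arXiv:2302.14843, 2023.
12. A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19:1574–1609, 2009.
13. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
14. Y. Nesterov. A method for unconstrained convex minimization problem with the rate of convergence $O(1/k^2)$. *Doklady AN SSSR*, 269:543–547, 1983.
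15. F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 716:50–69, 2018.
16. P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, University of Washington, 2008.
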